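\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\baselinestretch}{1.2}

\begin{document}

\title{\bf An elementary proof of asymptotic normality for cure rate
estimation under insufficient follow-up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a study ends before all susceptible subjects can have experienced the event
of interest, the last value of the Kaplan--Meier curve overstates the cure rate.
Escobar-Bach and Van Keilegom corrected this value by an extreme value
extrapolation, and deduced the asymptotic normality of their estimator from the
weak convergence of the Kaplan--Meier process. We give a short proof that does
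not rely on any result about censored data. An induction on the sample size
shows that a certain product has mean exactly one, and the limiting
characteristic function is read off from this product. No martingales,
convergence in function spaces or i.i.d.\ representations are involved. The
proof works for any continuous survival distribution. We also correct one
coefficient in the original variance formula, and show by an example that the
correction is needed.
\end{abstract}

\smallskip
\noindent {\large Key Words:} Asymptotic normality; cure rate; Kaplan--Meier
estimator; right censoring; self-consistency.

\section{Introduction} \label{section_intro}

In many time-to-event studies a part of the population is cured, in the sense
that the event will never occur, and one wishes to know how large this part is.
\cite{Maller1992} showed that the last value of the \cite{Kaplan1958} estimator
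(KME) answers this question, provided that the follow-up covers the whole
support of the survival time of the uncured subjects. For shorter studies,
\cite{EV2018} proposed to extrapolate the KME from its values at three points.
Their main result, Theorem 3.2, states that the resulting estimator is
asymptotically normal. The purpose of this paper is to prove that theorem from
first principles.

The original proof starts from the weak convergence of the Kaplan--Meier process
\citep[Theorem 3.14]{Maller1996}. It then uses a Skorokhod construction to
evaluate the process at random times, and expands the estimator in three terms.
The last two steps are easily replaced by the delta method. This however leaves
the real difficulty inside the quoted theorem: the KME weights each observation
by the reciprocal of a random number at risk, and the fluctuations of these
weights contribute to the limit law.

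The literature offers several ways of dealing with this difficulty.
\cite{Breslow1974} use the weak convergence of empirical processes, an approach
that \cite{GillJohansen1990} phrase as a functional delta method.
\cite{Gill1980,Gill1983} uses stochastic integrals and a martingale central
limit theorem. \cite{Lo1986}, \cite{Major1988} and \cite{Stute1995} approximate
the estimator by a sum of independent variables and bound the second order
remainder. Later work on insufficient follow-up draws on the same tools. For
instance, \cite{EV2019} include covariates by means of an i.i.d.\
representation, and \cite{Beirlant2025} start again from the theorem in
\cite{Maller1996}. See also \cite{EMVZ2022} for the Gumbel domain of attraction
and \cite{Maller2024} for a survey.

Our idea is to account for the random weights exactly, instead of linearizing
them. A product of Kaplan--Meier type over $n$ subjects is an average of $n$
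terms, each of which factors into the same product for one subject and for the
other $n-1$ subjects. By induction, the suitably normalized product has mean one
for every $n$. For an imaginary argument this identity yields the limiting
characteristic function, and at that stage a law of large numbers for the
weights is enough. The centering, the normality and the variance thus come from
one computation, in which no central limit theorem is invoked.

The ingredients have precedents. The averaging formula (\ref{selfcons}) below is
the self-consistency equation of \cite{Efron1967}, with an arbitrary function in
place of an indicator. For the KME itself it is also derived in the note
arXiv:2511.04721, \emph{The Kaplan--Meier estimator as a sum over units}.
Combinatorial arguments were applied to the mean of the KME by \cite{Mauro1985}.
In the language of counting processes, our product is a Dol\'eans-Dade
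exponential, so that its mean could also be obtained from martingale theory; for
the case of the KME see \cite{Aalen1978}, \cite{Gill1980} and
\cite{Wellner1985}. The passage from a mean-one product $\prod(1+\ii z_k)$ to a
normal limit is the device of \cite{McLeish1974}. Finally, \cite{EV2018} already
observe that the largest observation equals the end of follow-up with
probability tending to one. What we add is the inductive proof of the mean-one
identity, and its use as a substitute for the asymptotic theory of the KME. We
are not aware of an earlier proof along these lines.

Section \ref{section_model} recalls the model and the estimator, and Section
\ref{section_asymptotic} states the theorem. Section \ref{section_example} gives
an example in which the variance printed in \cite{EV2018} needs correcting. The
proofs are in Section \ref{section_proofs}. All comments on that paper refer to
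the arXiv version of April 2018, which we have not compared with the journal
version.

\section{The estimation method} \label{section_model}

Let the survival time $T\in[0,\infty]$ and the censoring time $C\in[0,\infty)$
be independent, and let $p=\PP(T<\infty)>0$, so that $1-p$ is the cure rate.
Write $F(t)=\PP(T\le t)=pF_0(t)$ and $F_c(t)=\PP(C\le t)$, and let $\tau_0$ and
$\tau_c$ be the right end points of $F_0$ and $F_c$. The follow-up is
insufficient if $\tau_c<\tau_0$. The data are $n$ independent copies
$(Y_k,\delta_k)$ of $Y=\min(T,C)$ and $\delta=\ind_{\{T\le C\}}$.

\subsection{The Kaplan--Meier estimator}

We suppose throughout that $F$ is continuous, whereas $F_c$ may have atoms. Then
$\PP(T_k=Y_j)=0$ for $j\ne k$, so after discarding a null set, \emph{an
uncensored observation is never tied with another observation}. With the
notation
\[
R(t)=\sum_{k=1}^n\ind_{\{Y_k\ge t\}},\qquad R_k=R(Y_k),\qquad
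\widehat\tau_n=\max_{1\le k\le n}Y_k,
\]
the KME of $F$ is
\[
\widehat F_n(t)=1-\prod_{k:\,Y_k\le t}\Big(1-\frac{\delta_k}{R_k}\Big).
\]

\subsection{Extreme value theory}

The extrapolation is designed for distributions $F_0$ in a maximum domain of
attraction with index $\gamma\ne0$. For $\gamma>0$ this is equivalent to
\begin{equation} \label{doa}
\tau_0=\infty\quad\text{and}\quad
\lim_{t\to\infty}\frac{1-F_0(yt)}{1-F_0(t)}=y^{-1/\gamma}\quad\text{for all }y>0.
\end{equation}
For $\gamma<0$ it is equivalent to $\tau_0$ being finite and the distribution
function $t\mapsto F_0(\tau_0-1/t)$ satisfying (\ref{doa}) with index $-\gamma$
\citep[Theorem 1.2.1]{deHaan2006}. In the latter case \cite{EV2018} first
transform the data by $t\mapsto1/(\tau_0-t)$, and we adopt the same convention.
This increasing map preserves the censoring indicators, the independence of $T$
and $C$, the continuity of $F$ and an atom of $C$ at its end point. Hence
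(\ref{doa}), with $\gamma>0$, covers both cases.

\subsection{Estimation under insufficient follow-up}

Fix $y\in(0,1)$ and consider Aitken's extrapolation formula
\[
\phi(x_0,x_1,x_2)=x_0-\frac{(x_0-x_1)^2}{x_0-2x_1+x_2}.
\]
After clearing fractions, the estimator of \cite{EV2018} and its population
counterpart read
\[
\widehat p_y=\phi\big(\widehat F_n(\widehat\tau_n),\widehat F_n(y\widehat\tau_n),
\widehat F_n(y^2\widehat\tau_n)\big),\qquad
p_y(\tau_c)=\phi\big(F(\tau_c),F(y\tau_c),F(y^2\tau_c)\big).
\]
The value given to $\widehat p_y$ when its denominator vanishes is immaterial,
since the probability of this event will tend to zero.

\section{Large sample properties} \label{section_asymptotic}

For $0\le t\le\tau_c$, let
\[
v(t)=\int_0^t\frac{dF(s)}{(1-F(s))^2\,(1-F_c(s^-))}.
\]

\begin{theorem} \label{theo_main}
Let $F$ be continuous, $\tau_c<\tau_0$ and $F_c(\tau_c^-)<1$, and let
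$y\in(0,1)$ satisfy
\begin{equation} \label{nondeg}
F(\tau_c)-2F(y\tau_c)+F(y^2\tau_c)\ne0.
\end{equation}
Then $\sqrt n\,\big(\widehat p_y-p_y(\tau_c)\big)\overset{d}{\longrightarrow}
N(0,\sigma^2_{y,\tau_c})$ as $n\to\infty$, where
\[
\sigma^2_{y,\tau_c}=\sum_{j,l=0}^2a_ja_l\{1-F(y^j\tau_c)\}\{1-F(y^l\tau_c)\}\,
v(y^{j\vee l}\tau_c),
\]
with $a_0=(1-b)^2$, $a_1=2b(1-b)$, $a_2=b^2$ and
\[
b=b_{y,\tau_c}=\frac{F(\tau_c)-F(y\tau_c)}{F(\tau_c)-2F(y\tau_c)+F(y^2\tau_c)}.
\]
Moreover, under (\ref{doa}), every $y\in(0,1)$ satisfies (\ref{nondeg}) for
$\tau_c$ large enough, and $b_{y,\tau_c}\to1/(1-y^{-1/\gamma})$ and
$p_y(\tau_c)\to p$ as $\tau_c\to\tau_0$.
\end{theorem}

The assumptions of Theorem 3.2 in \cite{EV2018} imply ours. In particular,
(\ref{nondeg}) is their requirement that the ratio of the two increments of $F$
be different from one. We do not need $F$ to be differentiable, and we do not
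use the two tail conditions that come with the functional limit theorem.

The conclusion differs from theirs in one place, since they print
$a_1=-2b(1+b)$. This is a slip in the final summation of their proof: the three
expansions that precede it add up to $a_1=2b(1-b)$. As a check, adding a
constant to the three arguments of $\phi$ adds the same constant to $\phi$, so
its partial derivatives $a_0,a_1,a_2$ must sum to one.

The theorem is proved in Section \ref{section_proofs}. Besides calculus and
basic properties of convergence in probability, the proof uses the law of large
numbers, the Glivenko--Cantelli theorem, L\'evy's continuity theorem, and the
inequality of \cite{Hoeffding1963} for a binomial variable $B$ with parameters
$(n,q)$:
\begin{equation} \label{hoeffding}
\PP\big(B\le n(q-\varepsilon)\big)\le e^{-2n\varepsilon^2},\qquad\varepsilon>0.
\end{equation}

\section{An example} \label{section_example}

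Take $p=1/2$, the generalized Pareto distribution $F_0(t)=t/(1+t)$ with
$\gamma=1$, the constant censoring time $C=\tau_c=4$, and $y=1/2$. This model
meets the assumptions of the original theorem. We have $F(4)=2/5$, $F(2)=1/3$
and $F(1)=1/4$, so that $b=-4$ and $(a_0,a_1,a_2)=(25,-40,16)$.

On $[0,4]$ the KME is now the ordinary empirical distribution function, and
$v=F/(1-F)$. Both Theorem \ref{theo_main} and the delta method for multinomial
proportions give the asymptotic variance
\[
\mathrm{Var}\big(25\cdot\ind_{\{T\le4\}}-40\cdot\ind_{\{T\le2\}}
+16\cdot\ind_{\{T\le1\}}\big)=\frac{182}{3}-\Big(\frac23\Big)^2=\frac{542}{9}.
\]
The printed coefficient would replace $-40$ by $-24$ and give $114-6^2=78$. The
correction of $a_1$ is therefore necessary.

\section{Proofs} \label{section_proofs}

Let $F$ be continuous, $\tau_c<\tau_0$ and $F_c(\tau_c^-)<1$. The cumulative
hazard $\Lambda=-\log(1-F)$ is then continuous and bounded on $[0,\tau_c]$, and
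on this interval
\[
\pi(t):=\PP(Y\ge t)=(1-F(t))(1-F_c(t^-))\ \ge\ q:=\pi(\tau_c)>0.
\]
Note that $d\Lambda=dF/(1-F)$ and $dv=d\Lambda/\pi$. For any bounded measurable
function $h$, the independence of $T$ and $C$ and Fubini's theorem give
\begin{equation} \label{one}
\EE[\delta h(Y)]=\int_0^{\tau_c}h(t)(1-F_c(t^-))\,dF(t)
=\int_0^{\tau_c}h\pi\,d\Lambda=\EE\int_0^Yh\,d\Lambda.
\end{equation}

\begin{lemma} \label{lem_identity}
For every $n\ge1$ and every bounded measurable $g:[0,\tau_c]\to\mathbb C$, the
bounded random variable
\[
W_n(g)=\exp\Big(-\int_0^{\widehat\tau_n}g\,d\Lambda\Big)
\prod_{k=1}^n\Big(1+\frac{\delta_kg(Y_k)}{R_k}\Big)
\]
has mean one.
\end{lemma}

\noindent{\bf Proof.}
We use induction on $n$. Let $G(t)=\exp(-\int_0^tg\,d\Lambda)$. Since $\Lambda$
is continuous, $\int_0^YgG\,d\Lambda=1-G(Y)$. Hence (\ref{one}) with $h=gG$
gives $\EE[(1+\delta g(Y))G(Y)]=1$, which is the case $n=1$.

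For $n\ge2$, write $c_k=\delta_kg(Y_k)$. We claim that
\begin{equation} \label{selfcons}
\prod_{k=1}^n\Big(1+\frac{c_k}{R_k}\Big)
=\frac1n\sum_{j=1}^n(1+c_j)\prod_{k:\,Y_k>Y_j}\Big(1+\frac{c_k}{R_k}\Big).
\end{equation}
To check this algebraic identity we may suppose that $Y_1\ge\dots\ge Y_n$. Put
$P_j=\prod_{k\le j}(1+c_k/k)$, with $P_0=1$. As uncensored observations are not
tied, the product on the left is $P_n$ and the $j$-th product on the right is
$P_{j-1}$. The sum then telescopes to $nP_n$, because
$(1+c_j)P_{j-1}=jP_j-(j-1)P_{j-1}$.

Return to the original numbering, multiply (\ref{selfcons}) by
$G(\widehat\tau_n)$, and split the integral in the $j$-th term at $Y_j$. This
gives
\[
W_n(g)=\frac1n\sum_{j=1}^nW_1^{(j)}(g)\;W_{n-1}^{(-j)}\big(g\ind_{(Y_j,\tau_c]}\big),
\]
where $W_1^{(j)}$ is computed from subject $j$ alone and $W_{n-1}^{(-j)}$ from
the other subjects. Indeed, deleting subject $j$ does not change $R_k$ when
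$Y_k>Y_j$, and the integral of $g\ind_{(Y_j,\tau_c]}$ up to $\max_{k\ne j}Y_k$
equals $\int_{Y_j}^{\widehat\tau_n}g\,d\Lambda$. Given $(Y_j,\delta_j)$, the
function $g\ind_{(Y_j,\tau_c]}$ is fixed and the other subjects form an i.i.d.\
sample, so the second factor has conditional mean one by the induction
hypothesis. The first factor has mean one by the case $n=1$. \hfill$\Box$

\bigskip

In the sequel we use the event $A_n=\{R(\tau_c)\ge nq/2\}$. Since $R(\tau_c)$ is
binomial with parameters $(n,q)$, we have by (\ref{hoeffding})
\begin{equation} \label{good}
\PP(A_n^c)\le e^{-nq^2/2},\qquad\text{and on $A_n$,}\quad
\widehat\tau_n=\tau_c\ \text{ and }\ \min_kR_k\ge nq/2.
\end{equation}
The constants in all $O(\cdot)$ terms below are non-random.

\begin{lemma} \label{lem_clt}
For every bounded measurable $f:[0,\tau_c]\to\mathbb R$,
\[
U_n(f):=\sqrt n\,\Big(\sum_{k=1}^n\frac{\delta_kf(Y_k)}{R_k}
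-\int_0^{\tau_c}f\,d\Lambda\Big)\overset{d}{\longrightarrow}N(0,s^2),
\qquad s^2=\int_0^{\tau_c}f^2\,dv.
\]
\end{lemma}

\noindent{\bf Proof.}
Let $K=\sup|f|$ and $z_k=\sqrt n\,\delta_kf(Y_k)/R_k$. By Lemma
\ref{lem_identity} with $g=\ii\sqrt nf$, the variable
\[
W_n=\exp\Big(-\ii\sqrt n\int_0^{\widehat\tau_n}f\,d\Lambda\Big)\prod_{k=1}^n(1+\ii z_k)
\]
has mean one. On $A_n$ we have $|z_k|\le2K/(q\sqrt n)$, so the expansion
$\log(1+\ii z)=\ii z+z^2/2+O(|z|^3)$ yields
\begin{equation} \label{expand}
W_n=\exp\big(\ii U_n(f)+V_n/2+O(n^{-1/2})\big),\qquad
V_n:=\sum_{k=1}^nz_k^2\le\frac{4K^2}{q^2}.
\end{equation}
By the Glivenko--Cantelli theorem, $R(t)/n\to\pi(t)\ge q$ uniformly on
$[0,\tau_c]$, almost surely. The law of large numbers and (\ref{one}) then show
that, almost surely,
\begin{equation} \label{greenwood}
V_n=\frac1n\sum_{k=1}^n\frac{\delta_kf(Y_k)^2}{(R(Y_k)/n)^2}
\longrightarrow\EE\Big[\frac{\delta f(Y)^2}{\pi(Y)^2}\Big]
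=\int_0^{\tau_c}\frac{f^2}{\pi}\,d\Lambda=s^2.
\end{equation}
We deduce that
\[
\EE\big|W_n-e^{s^2/2}e^{\ii U_n(f)}\big|\longrightarrow0.
\]
For the part of the expectation over $A_n$, this follows from (\ref{expand}),
(\ref{greenwood}) and bounded convergence. For the part over $A_n^c$, note that
the $R_k$ of the uncensored observations are distinct integers between $1$ and
$n$. Thus $|W_n|\le\exp(\sum_k|z_k|)\le\exp(K\sqrt n(1+\log n))$, and this bound
times $\PP(A_n^c)$ tends to zero by (\ref{good}).

As $\EE W_n=1$, we obtain $\EE e^{\ii U_n(f)}\to e^{-s^2/2}$. Replacing $f$ by
$\theta f$ gives $\EE e^{\ii\theta U_n(f)}\to e^{-\theta^2s^2/2}$ for all real
$\theta$, and L\'evy's continuity theorem concludes the proof. \hfill$\Box$

\bigskip

\noindent{\bf Proof of Theorem \ref{theo_main}.}
Fix $t\in[0,\tau_c]$. On $A_n$ and for large $n$, we have
$\log(1-\delta_k/R_k)=-\delta_k/R_k+O(n^{-2})$, and hence
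\[
1-\widehat F_n(t)=(1-F(t))\exp\big(-n^{-1/2}U_n(\ind_{[0,t]})+O(n^{-1})\big).
\]
Since $U_n(\ind_{[0,t]})$ is bounded in probability by Lemma \ref{lem_clt}, it
follows that
\begin{equation} \label{km}
\sqrt n\,\big(\widehat F_n(t)-F(t)\big)=(1-F(t))\,U_n(\ind_{[0,t]})+o_\PP(1).
\end{equation}
On $A_n$, the estimator $\widehat p_y$ is $\phi$ applied to the values of
$\widehat F_n$ at the fixed points $t_j=y^j\tau_c$, $j=0,1,2$. By
(\ref{nondeg}), $\phi$ is differentiable at $(F(t_0),F(t_1),F(t_2))$, with
\[
d\phi=dx_0-2b\,(dx_0-dx_1)+b^2(dx_0-2\,dx_1+dx_2)=a_0\,dx_0+a_1\,dx_1+a_2\,dx_2.
\]
Therefore, by (\ref{km}) and the linearity of $U_n$,
\[
\sqrt n\,\big(\widehat p_y-p_y(\tau_c)\big)=U_n(f)+o_\PP(1),\qquad
f=\sum_{j=0}^2a_j(1-F(t_j))\ind_{[0,t_j]}.
\]
Expanding the square shows that $\int_0^{\tau_c}f^2\,dv=\sigma^2_{y,\tau_c}$, so
Lemma \ref{lem_clt} gives the asymptotic normality.

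Finally, assume (\ref{doa}), put $\rho=y^{-1/\gamma}>1$ and let
$\tau_c\to\infty$. Then $(p-F(t_j))/(p-F(t_0))\to\rho^j$. After division by
$p-F(t_0)$, the numerator of $b$ thus tends to $\rho-1$ and its denominator to
$-(\rho-1)^2$. Hence (\ref{nondeg}) holds eventually, $b\to1/(1-\rho)$, and
$p_y(\tau_c)=F(t_0)-b\,(F(t_0)-F(t_1))\to p$. \hfill$\Box$

\end{document}
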